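# Interacting ReLU neurons tile their input: exact convolutional optima on weakly non-Gaussian data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensory neurons form mosaics, in which one localized filter is repeated at regular intervals. Fully connected networks develop similar structure on non-Gaussian, translation-invariant data, but analyses of this effect have been confined to one neuron. We characterize the optimal weights of a committee of $K$ bias-free ReLU neurons on the lengthscale discrimination task. We take $K$ fixed, the input large, and the non-Gaussianity weak: its gain may be a small constant in dimensions two and three, and lies in a shrinking window in dimension one. In this regime the optimal single neuron is flat. The neurons of a committee instead repel into a regular simplex of low-pass filters, and the sign of an explicit coefficient decides whether this simplex is maximally or minimally localized. When the sign is positive, we identify the optimum for every even $K\ge4$ in one dimension and for $K=10$ on images. It is an evenly spaced mosaic of alternating ON and OFF cells. If $K$ also divides the side length, every global minimizer is *exactly* a strided convolution.

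## 1 Introduction

Receptive fields in the early visual system are organized at the level of the population. Retinal ganglion cells of one type have similar filters and are spaced regularly across the visual field, and matching ON and OFF mosaics are offset from one another [Roy+21]. A convolutional layer has shared filters and regular spacing by construction.

Efficient coding reproduces such mosaics in simulation [KS11, JFP21]. Its analytical treatment in [JFP22] takes the shared filter and the lattice of centers as assumptions. Tiling also arises in restricted Boltzmann machines [Har+20] and similarity-preserving networks [Sen+18].

Ingrosso and Goldt [IG22] showed that a supervised task suffices. They trained a fully connected network to distinguish two correlation lengths in non-Gaussian data, and observed localization, weight sharing and tiling. They named repulsion between neurons as both the obstacle to a many-neuron theory and a possible source of tiling, and left its analysis open. Lufkin, Saxe and Grant [LSG24] derived approximate early-time dynamics for one neuron and related localization to negative excess kurtosis. From simulations, they suggested that interactions between neurons matter little for localization.

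Neither weight sharing nor tiling can be seen in one neuron. In this work we analyze the interacting problem for a bias-free ReLU committee of fixed width, on large and weakly non-Gaussian inputs. Here the interactions are decisive. A single neuron does not localize at all, while an optimal committee can divide the input among its members. For the widths and sign condition of Theorem 4, the unconstrained optimum obeys the weight-sharing identities of a convolutional layer exactly, at finite input size. To our knowledge, this is the first derivation of exact weight sharing, regular spacing and ON/OFF alternation in this model. Our results concern near-minimizers of the true population loss, which learning with weak noise eventually reaches.

## 2 Modeling approach

### 2.1 Neural network architecture and learning algorithm

Inputs are indexed by the periodic grid $\mathbb Z_L^d$, with $d\in\{1,2,3\}$ and $N=L^d$.

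> **Model** (*ReLU committee*).
> $$\hat y(\mathbf x)=\frac1K\sum_{k=1}^K\operatorname{ReLU}(\langle w_k,\mathbf x\rangle),\qquad \mathcal L(W)=\mathbb E\,(Y-\hat y(\mathbf X))^2 .$$

The rows $w_k$ of $W\in\mathbb R^{K\times N}$ are unconstrained and unregularized. The case $K=1$ is the neuron analyzed in [LSG24]. Learning is gradient flow on $\mathcal L$, possibly with additive noise. A *steady state* is a critical point of $\mathcal L$.

We describe a neuron by its *profile* $\tilde w(x)=\sqrt N\,w(\lfloor Lx\rfloor)/\|w\|_2$, a unit vector in $L^2(\mathbb T^d)$, where $\mathbb T=\mathbb R/\mathbb Z$. Its inverse participation ratio is
$$\operatorname{IPR}(w)=\|w\|_4^4/\|w\|_2^4=N^{-1}\textstyle\int\tilde w^4 .$$
A flat filter has IPR $1/N$. A filter spread evenly over a fraction $1/K$ of the input has IPR $K/N$.

### 2.2 Stimulus properties

We use the nonlinear Gaussian process of [IG22], with a general nonlinearity. The label $Y$ is uniform on $\{0,1\}$.

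> **Stimulus properties.**
>
> **(S1)** Given $Y=y$, the field $\mathbf Z$ is centered Gaussian with unit variances. Its covariance $\tilde\Sigma_y$ is proportional to the periodization of $\exp(-|i-j|^2/\xi_y^2)$, where $0<\xi_0<\xi_1$ are fixed.
>
> **(S2)** $X_i=\psi_g(Z_i):=\psi(gZ_i)/\mathcal Z(g)$, normalized to unit variance. The function $\psi$ is odd, $\psi'$ extends to a bounded holomorphic function on a strip around $\mathbb R$, and $\psi'(z)\ge ce^{-Cz^2}$ on $\mathbb R$ for some $c,C>0$.

Put $\chi=\psi'''(0)/\psi'(0)$. The marginals have excess kurtosis $4\chi g^2+O(g^4)$. The choice $\psi=\operatorname{erf}$ is the model $\texttt{NLGP}(g)$ of [LSG24] and has $\chi=-2$. The choice $\psi(z)=2z-\operatorname{erf}(z)$ has $\chi>0$.

### 2.3 Lengthscale discrimination at weak gain

The two classes enter our results through the ratio of their powers at frequency zero:
$$r=s_1/s_0>1,\qquad s_y=\sum_{j\in\mathbb Z^d}e^{-|j|^2/\xi_y^2}.$$

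> **Regime** (*with tolerance $\eta>0$*).
>
> **(A1)** The gain satisfies $\ \eta^{-1}L^{d-4}\le g^2\le\eta\min(1,L^{d-2})$.
>
> **(A2)** The weights satisfy $\ \mathcal L(W)\le\min\mathcal L+\eta g^2/N$.

For $d=2,3$, (A1) holds at any fixed gain $0<g\le\sqrt\eta$ once $L$ is large. For $d=1$ it is the window $N^{-3/2}\ll g\ll N^{-1/2}$. Global minimizers exist and satisfy (A2).

The phrase *for small $\eta$* means for all $L,g,W$ satisfying (A1) and (A2), whenever $\eta$ is below a positive threshold. The threshold may depend on $K,d,\psi,\xi_0,\xi_1$ and on any accuracy $\alpha$ in the statement.

## 3 Theoretical results

We assume (S1) and (S2) throughout. Proofs are in Appendix B.

### 3.1 An analytical model for interacting neurons

Let $K\ge3$ and $M=K-1$. A *low-pass space* $E\subset L^2(\mathbb T^d)$ is spanned by orthonormal real eigenfunctions for the $M$ smallest eigenvalues of $-\Delta$, counted with multiplicity. A *simplex frame* of $E$ is a tuple $U=(u_1,\dots,u_K)$ of unit vectors in $E$ with pairwise inner products $-1/M$. Define
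$$\Phi(U)=\sum_{k}\int u_k^4 ,$$
and define the *localization coefficient* $\beta=-\chi\,\Gamma(K,r)$, where
$$\Gamma(K,r)=\Big(1+\frac1r\Big)\Big(\sqrt{K(K-2)}+\arccos\frac{-1}{K-1}\Big)-\Big(1+\frac1{r^2}\Big)\frac{K(K+1)}{\sqrt{K(K-2)}} .$$

**Theorem 1.** *Let $K\ge3$ and $\alpha>0$. For small $\eta$ there are a low-pass space $E$ and a simplex frame $U$ of $E$ such that $\|\tilde w_k-u_k\|_{L^4}\le\alpha$ for all $k$, and $U$ maximizes $\beta\Phi$ among the simplex frames of $E$.*

Three effects act at separate scales. At order $1$, the neurons repel into a simplex. At order $L^{-2}$, the covariances select its span. At order $g^2/N$, non-Gaussianity selects its orientation within that span.

The supervised loss thus chooses a principal subspace and then rotates within it by a fourth-power criterion. These are the two stages of varimax [Kai58] and of kurtosis-based ICA [HO00], although neither is imposed here.

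### 3.2 Conditions for collective localization

**Theorem 2.** *There are constants $c_d,C_d>0$, depending only on $d$, such that the following hold for $K\ge3$ and small $\eta$.*

1. *If $\beta>0$, order the neurons by increasing IPR. Then*
$$c_d\,(j/K)^2\,\frac KN\le\operatorname{IPR}(w_j)\le C_d\,\frac KN ,$$
*and a fraction at least $c_d(j/K)^2$ of $\int\tilde w_j^2$ lies in a single cube of volume $1/K$.*
2. *If $\beta<0$, the mean IPR of the neurons is at most $C_d/N$.*

The two cases differ by a factor of order $K$ in the IPR of a typical neuron. The next result shows that this localization needs both interactions and non-Gaussianity.

**Proposition 3.**

1. *Let $K=1$ and $\alpha>0$. For small $\eta$, the profile is within $\alpha$ of $+1$ or $-1$ in $L^4$.*
2. *For Gaussian data $\mathbf X=\mathbf Z$ and any $K,L$, some global minimizer has mean IPR at most $12/N$ over its nonzero neurons.*

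### 3.3 Case study: exact ON/OFF convolutions

Consider the following two cases.

- **(a) Signals.** $d=1$, $K\ge4$ is even, $F=\{a\in\mathbb Z:|a|<K/2\}$, and $p=1/K$.
- **(b) Images.** $d=2$, $K=10$, $F=\{-1,0,1\}^2$, and $p=(1,\pm3)/10$.

In both cases the low-pass space is unique and has frequency set $F$. Write $e(t)=e^{2\pi it}$, and let $\mathsf D(x)=M^{-1/2}\sum_{a\in F}e(a\cdot x)$ be the normalized Dirichlet kernel.

**Theorem 4.** *In case (a) or (b), let $\beta>0$ and $\alpha>0$. For small $\eta$, the neurons can be labeled by $k\in\mathbb Z_K$, and the sign in (b) chosen, so that the following hold.*

1. *(Mosaic.) For some $x_0\in\mathbb T^d$ and all $k$,*
$$\big\|\tilde w_k-(-1)^k\,\mathsf D(\cdot-x_0-kp)\big\|_{L^4}\le\alpha .$$
2. *(Exact weight sharing.) If $K$ divides $L$ and $W$ is a steady state, in particular if it is a global minimizer, then*
$$w_{k+1}(i)=-w_k(i-Lp)\qquad\text{for all }k\text{ and all pixels }i .$$

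*If instead $\beta<0$, conclusion 1 fails for small $\alpha$ and $\eta$.*

Part 2 has no error term. In case (a) the layer is a convolution of stride $2N/K$ with an ON channel and an OFF channel, and each OFF cell lies midway between two ON cells. In case (b) the cells form a checkerboard, tilted relative to the pixel grid.

**Corollary 5.** *In case (a) or (b), let $\beta>0$. Fix $L,g$ satisfying (A1) for small $\eta$, with $K$ dividing $L$. From any initialization, run $dW=-\nabla\mathcal L\,dt+\sqrt{2T}\,dB_t$ for time $t$, where $B_t$ is a Brownian motion, and then continue without noise. The probability that every accumulation point satisfies both conclusions of Theorem 4 tends to one as $t\to\infty$ and then $T\to0$.*

Some restriction on $K$ is unavoidable for images. Suppose $F$ consists of all lattice points in a disc of radius $R$, and a simplex frame consists of signed translates of one filter along a subgroup of order $K$. By identity (10) below, the annihilator of that subgroup contains no nonzero element of $F-F$. This lattice has index $K\sim\pi R^2$ in $\mathbb Z^2$ and packs discs of radius $R-O(1)$. Its packing density would tend to one, which is impossible for large $R$.

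## 4 Relation to experimental results

We report no new simulations. Those of [IG22, LSG24] use other activations or stronger non-Gaussianity, so comparison with them is qualitative. In our regime, the theorems make three testable predictions.

**The population sets the size of a receptive field.** The limiting profiles in Theorem 4 depend on $K$, but not on the gain or the correlation lengths. They cover the input evenly, since $\sum_k\mathsf D(x-kp)^2\equiv K$.

**ON and OFF mosaics interleave.** This arrangement is observed in the retina and has been explained by efficient coding [Roy+21, JFP21]. Here it follows from the squared loss, with no noise model or firing-rate constraint. For $\psi=\operatorname{erf}$, case (b) has $\beta>0$ whenever $1.6\le r\le4.8$. This range includes the ratios $r\approx2$ and $r\approx4$ of the image tasks in [IG22].

**The favorable sign of kurtosis depends on the width.** For fixed $r$ and large $K$ we have $\Gamma\sim K(r-1)/r^2>0$, so negative excess kurtosis localizes, as [LSG24] propose. For $3\le K\le7$, however, $\Gamma<0$ at every $r$. Committees of four or six neurons in one dimension therefore form mosaics when $\chi>0$, and do not when $\chi<0$.

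## 5 Conclusions

On weakly non-Gaussian data, repulsion between ReLU neurons produces localization that no single neuron would show. In the cases of Theorem 4 it also fixes the shape, spacing and polarity of the filters, and forces exact weight sharing.

The analysis has limits. The width is fixed, the threshold on $\eta$ is not explicit, and the network has no biases or signed readout weights. Strongly non-Gaussian inputs, such as Ising data, are not covered. Corollary 5 gives no bound on the learning time, and we do not prove that noiseless gradient flow from a random initialization reaches the optimum.

## A Definitions and notation

Arguing by contradiction, it suffices to treat sequences with $\eta\to0$, and we pass to subsequences freely. Put $\delta=L^{-2}$ and $\gamma=g^2/N$. Along such a sequence,
$$L\to\infty,\qquad g\to0,\qquad\delta^2\ll\gamma\ll\delta,\qquad\mathcal L(W)\le\min\mathcal L+o(\gamma).$$
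Constants $c,C>0$ do not depend on $L$ or $g$. We absorb the factor $1/K$ into the weights.

### A.1 Covariances

By Jacobi's triple product, the eigenvalue of $\tilde\Sigma_y$ at frequency $\omega\in[-\pi,\pi]^d$, divided by its eigenvalue at $0$, is
$$\prod_{j\le d}\prod_{n\ge1}\Big(1-\frac{2t_n}{(1+t_n)^2}(1-\cos\omega_j)\Big),\qquad t_n=e^{-(2n-1)/\xi_y^2}.$$
Each factor is positive, and $2t_n/(1+t_n)^2$ increases strictly with $\xi_y$.

Let $\Sigma_y$ be the covariance of $\mathbf X$ in class $y$. Since $\psi_g(Z_i)\to Z_i$ in $L^2$, the Hermite expansion shows that both $\Sigma_y-\tilde\Sigma_y$ and $\operatorname{Cov}(\mathbf X-\mathbf Z\mid Y=y)$ are entrywise $o(1)\tilde\Sigma_y$. The normalized eigenvalues of $\Sigma_y$ therefore differ from the product above by $o(1)|\omega|^2$. Hence the spectra of $\Sigma_y$ and $\tilde\Sigma_y$ lie in $[c,C]$, and
$$\Sigma_1^{-1/2}\Sigma_0\Sigma_1^{-1/2}=r_L^{-1}(I+\delta A),\qquad r_L\to r .$$
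Here $A$ is a Fourier multiplier. At $\omega=2\pi a/L$ it satisfies $A(a)\asymp|a|^2$ uniformly, and $A(a)\to c_0|a|^2$ for fixed $a$, with $c_0>0$. We write $r$ for $r_L$ until limits are taken.

### A.2 Norms

We use whitened weights $v=\Sigma_1^{1/2}w$, stacked as the rows of $V$. Write $\sqrt N\,v(i)=\sum_a\hat v(a)e(a\cdot i/L)$, and set $\|v\|_*^2=\|v\|_2^2+\langle v,Av\rangle$. Then
$$N^{1/4}\|w\|_4\le C\|\hat v\|_{4/3}\le C\|v\|_2^{1-d/4}\|v\|_*^{d/4}.\tag{1}$$
The first inequality is Hausdorff–Young. The second is Hölder's inequality with weight $(\Lambda^2+|a|^2)^{1/2}$, where $\Lambda=\|v\|_*/\|v\|_2$. It uses $\sum_a(\Lambda^2+|a|^2)^{-2}\le C\Lambda^{d-4}$, which holds for $d\le3$.

The same estimate applied to high frequencies shows that a $\|\cdot\|_*$-bounded sequence has a subsequence whose coefficients converge in $\ell^{4/3}$. We write $v\to u$ for this convergence. For $u\neq0$ it implies $\tilde w\to u/\|u\|_2$ in $L^4$.

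### A.3 Splitting the loss

Put $G=VV^\top$ and $H=\delta VAV^\top$. The preactivations have covariance $G$ in class $1$ and $(G+H)/r$ in class $0$. Let $J(G)=\mathbb E(\sum_kz_k^+)^2$ for $z\sim\mathcal N(0,G)$. We write
$$\mathcal L=\ell(G)+\frac{J(G+H)-J(G)}{2r}+R,\qquad \ell(G)=\frac12-\sum_k\sqrt{\frac{G_{kk}}{2\pi}}+\frac{1+1/r}2J(G).\tag{2}$$
The first two terms are the loss on Gaussian data with the same covariances. By the bounds in A.1, $R=o(1)$ uniformly for bounded $\|V\|_2$.

## B Proofs of theoretical results

### B.1 Repulsion

The next lemma uses the standard tangent-line argument for optimality of the simplex; see [CK07].

**Lemma 6.** *Define $\lambda$ and $\sigma$ by $2\pi\lambda=\sqrt{K(K-2)}+\arccos(-1/M)$ and $(1+1/r)\lambda\sigma=(2\pi)^{-1/2}$. On positive semidefinite matrices, $\ell$ has the unique minimizer $G_*=\sigma^2(KI-\mathbf 1\mathbf 1^\top)/M$. Writing $\ell_*=\ell(G_*)$, we have near $G_*$*
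$$\ell(G)-\ell_*\ge c\big(\|G-G_*\|^2+\mathbf 1^\top G\mathbf 1\big).$$
*Moreover, $J$ is smooth near $G_*$, and $\nabla J(G_*)=\lambda I+\phi_1\mathbf 1\mathbf 1^\top$ with $\phi_1>0$.*

*Proof.* Write $G_{kl}=n_kn_l\rho_{kl}$ with $n_k=\sqrt{G_{kk}}$. The arc-cosine formula [CS09] gives $J=\sum_{k,l}n_kn_l\phi(\rho_{kl})$, where
$$2\pi\phi(\rho)=\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho).$$
Note that $\phi''\ge1/(2\pi)$. Let $\phi_0+\phi_1\rho$ be the tangent to $\phi$ at $-1/M$, and let $\phi_2=\frac12-\phi_0-\phi_1$. Then $\phi_1,\phi_2>0$ and $K\phi_0+\phi_2=\lambda$. With $\bar n$ the mean of the $n_k$,
$$J\ge K\lambda\bar n^2+\phi_2\sum_k(n_k-\bar n)^2+\phi_1\mathbf 1^\top G\mathbf 1+\frac1{4\pi}\sum_{k\ne l}n_kn_l\Big(\rho_{kl}+\frac1M\Big)^2 ,$$
with equality at $G_*$. Inserting this in $\ell$ and completing the square in $\bar n$ proves the claims about $\ell$.

Since $K\ge3$, no pair is degenerate at $G_*$, so $J$ is smooth there. Its gradient has off-diagonal entries $\phi_1$ and diagonal entries $\frac12+M\phi_0=\lambda+\phi_1$. ∎

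### B.2 The non-Gaussian correction

Let $\kappa_y(h_1,\dots,h_n)$ be the joint cumulant of the variables $\langle h_j,\mathbf X\rangle$ in class $y$. Odd cumulants vanish by symmetry.

**Lemma 7.** *For $n\ge4$ we have $|\kappa_y(h_1,\dots,h_n)|\le n!\prod_j(Cg^{1/2}\|h_j\|_4)$. Moreover,*
$$\kappa_y(h_1,\dots,h_4)=\chi g^2\sum_{j=1}^4\sum_ih_j(i)\prod_{l\ne j}(\tilde\Sigma_yh_l)(i)+O\Big(g^4\prod_j\|h_j\|_4\Big).\tag{3}$$

*Proof.* We use the tree formula [BK87, AR95]. For jointly Gaussian $\zeta_j$, and smooth $f_j$ whose derivatives are bounded, it states
$$\operatorname{cum}\big(f_1(\zeta_1),\dots,f_n(\zeta_n)\big)=\sum_{\mathsf T}\prod_{jl\in\mathsf T}\operatorname{Cov}(\zeta_j,\zeta_l)\int_{[0,1]^{\mathsf T}}\mathbb E_s\prod_jf_j^{(\deg j)}(\zeta_j)\,ds .$$
The sum is over trees on $\{1,\dots,n\}$. Under $\mathbb E_s$, each off-diagonal covariance is multiplied by the smallest $s_e$ on the tree path joining its two indices.

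Cauchy's estimates give $|\psi_g^{(j)}|\le C^j(j-1)!\,g^{j-1}$ for $j\ge1$. Cayley's count of trees with given degrees gives $\sum_{\mathsf T}\prod_j(\deg j-1)!\le4^n(n-2)!$. The row sums of $\tilde\Sigma_y$ are bounded. Therefore
$$\sum_{i_2,\dots,i_n}|\operatorname{cum}(X_0,X_{i_2},\dots,X_{i_n})|\le C^nn!\,g^{n-2}.$$
Translation invariance and Hölder's inequality give the first claim, because $\|h\|_n\le\|h\|_4$ and $g^{n-2}\le g^{n/2}$.

For $n=4$, Taylor expansion of $\psi$ shows that the expectation is $\chi g^2+O(g^4)$ for each of the four stars, and $O(g^4)$ for each path. This gives (3). ∎

Let $f_y(z)=(y-\sum_kz_k^+)^2$, and define the first Edgeworth term
$$R_4=\frac1{48}\sum_y\sum_{k_1,\dots,k_4}\kappa_y(w_{k_1},\dots,w_{k_4})\;\mathbb E_{z\sim\mathcal N(0,W\Sigma_yW^\top)}\,\partial_{k_1}\cdots\partial_{k_4}f_y(z).$$
Each term of $f_y$ involves at most two coordinates, and derivatives are moved onto the Gaussian density of those coordinates. We need the expansion to hold together with two derivatives in $W$. The proof follows the characteristic-function method [BR76].

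**Lemma 8.** *Let $g$ and $\tau$ be small, and put $|h|_\tau=\|h\|_2+\tau^{-1}g^{1/2}\|h\|_4$. Suppose that $|w_k|_\tau\le C$ for all $k$, and that each pair of preactivations has covariance at least $cI$ in each class. Then $\mathcal L$ is $C^2$ near $W$. The function $R-R_4$ and its first two derivatives in the norm $|\cdot|_\tau$ are $O(\tau^6)$.*

*Proof.* Fix a class, a pair $k\ne l$, and directions with $|w_k'|_\tau,|w_l'|_\tau\le1$. Let $h=t_1(w_k+sw_k')+t_2(w_l+sw_l')$ and
$$\Theta(t,s)=\mathbb Ee^{i\langle h,\mathbf X\rangle}-e^{-h^\top\Sigma_yh/2}\Big(1+\tfrac1{24}\kappa_y(h,h,h,h)\Big).$$
It suffices to show that $\|\partial_s^j\Theta(\cdot,0)\|_{H^4(\mathbb R^2)}\le C\tau^6$ for $j\le2$. Indeed, by Plancherel and Cauchy–Schwarz, the $H^4$ norm of the Fourier transform of a signed density $q$ controls $\int(1+|z|^2)|q(z)|\,dz$. Each term of $f_y$ grows at most quadratically.

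*Frequencies $|t|\le\tau^{-1/2}$.* By Lemma 7 the cumulant series converges on the complex unit polydisc about $(t,0)$. There, $e^{h^\top\Sigma_yh/2}\Theta$ is $O(\tau^6(1+|t|)^6)$. By Cauchy's estimates, all required derivatives of $\Theta$ at $(t,0)$ are at most $C\tau^6e^{-c|t|^2}$.

*Frequencies $|t|>\tau^{-1/2}$.* The Gaussian term and its derivatives are exponentially small. The derivatives of the other term are sums of expressions $O(|t|^2)\,\mathbb E[Pe^{i\langle h,\mathbf X\rangle}]$. Here $P$ is a product of at most six linear forms $\langle b,\mathbf X\rangle$ with $\|b\|_2\le C$. These forms have bounded moments by Lemma 7.

Put $n=h/\|h\|_2$ and $\zeta=\langle n,\mathbf X\rangle$. Let $\partial$ denote differentiation in $\mathbf Z$ along $n$. Gaussian integration by parts gives
$$\mathbb E\big[Pe^{i\|h\|_2\zeta}\big]=\frac1{i\|h\|_2}\,\mathbb E\Big[e^{i\|h\|_2\zeta}\,\big(n^\top\tilde\Sigma_y^{-1}\mathbf Z-\partial\big)\frac P{\partial\zeta}\Big].$$
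For each $j\ge1$, the quantity $\partial^j\langle b,\mathbf X\rangle=\sum_ib_in_i^j\psi_g^{(j)}(Z_i)$ is bounded. Also $\partial\zeta=\sum_in_i^2\psi_g'(Z_i)$. By Jensen's inequality and (S2),
$$\mathbb E(\partial\zeta)^{-m}\le\mathbb E\,\psi_g'(Z_0)^{-m}\le C_m$$
for any fixed $m$, once $g$ is small.

We may therefore integrate by parts fifteen times. Since $\|h\|_2\ge c|t|$, all required derivatives are $O(|t|^{-13})$. Their $L^2$ norms on this region are $O(\tau^6)$.

The bounds are locally uniform in $W$, so dominated convergence gives the $C^2$ regularity. ∎

We record two consequences, valid when $G-G_*$ and $H$ are small. First take $\tau=g^{1/2}\max_k\|w_k\|_4$. Lemmas 7 and 8 and inequality (1) give
$$|R|\le C\gamma\|V\|_*^d\le o(\delta)\,\|V\|_*^2 .\tag{4}$$
For $d=3$, the last step uses $\|V\|_*\le CL$ and $\gamma L=g^2\delta$.

Next take $\tau=\gamma^{1/4}$. On $\|\cdot\|_*$-bounded sets, with derivatives measured in $\|\cdot\|_*$,
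$$R_4/\gamma\ \text{ is bounded in }C^3,\qquad(R-R_4)/\gamma\to0\ \text{ in }C^2.\tag{5}$$

**Lemma 9.** *Suppose $V$ is $\|\cdot\|_*$-bounded and $V\to\sigma U$, where the $u_k$ are unit vectors with pairwise inner products $-1/M$. Then*
$$\frac R\gamma\to-\frac{s_1\sigma^2}{12\pi}\,\beta\,\Phi(U)+C'\int\Big(\sum_ku_k^2\Big)^2 ,$$
*where $C'\in\mathbb R$ does not depend on $U$.*

*Proof.* By (5) it suffices to evaluate $R_4$. By (3),
$$\gamma^{-1}\kappa_y(w_{k_1},\dots,w_{k_4})\to4\chi s_y^3s_1^{-2}\sigma^4\int u_{k_1}\cdots u_{k_4}.$$
Put $p_j=\sum_ku_k^j$, and note that $p_1=0$.

For $z\sim\mathcal N(0,\sigma^2)$ we have $\mathbb E\,\partial^4z^+=-(2\pi)^{-1/2}\sigma^{-3}$ and $\mathbb E\,\partial^4(z^+)^2=0$. The one-neuron terms thus contribute
$$\frac{\chi s_1\sigma}{6\sqrt{2\pi}}\int p_4=\frac{\chi s_1\sigma^2}{12\pi}\Big(1+\frac1r\Big)2\pi\lambda\int p_4 .$$

Now take a pair with unit variances and correlation $\rho=-1/M$. Differentiating the arc-cosine formula in the covariance gives
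$$\mathbb E\,(\partial_1^4,\ \partial_1^3\partial_2,\ \partial_1^2\partial_2^2)\,z_1^+z_2^+=\frac{(2\rho^2-1,\ -\rho,\ 1)}{2\pi\sqrt{1-\rho^2}} .$$
At a general common variance, this is divided by that variance. Summing over ordered pairs and using $p_1=0$, the numerator becomes
$$2M(2\rho^2-1)p_4+8\rho p_4+6(p_2^2-p_4)=6p_2^2-\frac{2K(K+1)}Mp_4 .$$
The two classes have variances $\sigma^2$ and $\sigma^2/r$. The coefficient of $\int p_4$ from pairs is therefore
$$-\frac{\chi s_1\sigma^2}{12\pi}\Big(1+\frac1{r^2}\Big)\frac{K(K+1)}{\sqrt{K(K-2)}} .$$
Adding the two contributions proves the lemma. ∎

### B.3 Proof of Theorem 1

Call $V'$ an *exact frame* if $V'V'^\top=G_*$. For $\|\cdot\|_*$-bounded exact frames, (2) and Lemma 6 give
$$\mathcal L(V')=\ell_*+\frac{\lambda\delta}{2r}\operatorname{tr}(V'AV'^\top)+R(V')+O(\delta^2).\tag{6}$$
In particular, $\min\mathcal L\le\ell_*+C\delta$.

*Step 1: the Gram matrix.* Since $\mathbb E[\hat y^2\mid Y=1]\ge\frac12\|V\|_2^2$, near-minimizers are bounded in $\|\cdot\|_2$. The function $(\sum_kz_k^+)^2$ is convex, so $J(G+sH)$ is nondecreasing in $s\ge0$. Thus (2) and Lemma 6 give $G-G_*\to0$.

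On a fixed interval $[0,s_0]$, the derivative of $J(G+sH)$ is now at least $\frac\lambda2\operatorname{tr}H$. Hence $J(G+H)-J(G)\ge c\operatorname{tr}H$, and so $H\to0$.

*Step 2: compactness.* By (2) and (4),
$$c\delta\operatorname{tr}(VAV^\top)\le C\delta+o(\delta)\|V\|_*^2 .$$
So $\|V\|_*$ is bounded, and along a subsequence $V\to\sigma U$ with $U$ as in Lemma 9.

*Step 3: a refined lower bound.* By polar decomposition, write
$$(I-\mathbf 1\mathbf 1^\top/K)V=(I+S)V^\circ .$$
Here $V^\circ$ is an exact frame, $S$ is symmetric, $S\mathbf 1=0$, and $\|S\|\le C\|G-G_*\|$. Then $\operatorname{tr}H\ge\delta\operatorname{tr}(V^\circ AV^{\circ\top})-C\delta\|G-G_*\|$. Also,
$$J(G+H)-J(G)=\lambda\operatorname{tr}H+\phi_1\mathbf 1^\top H\mathbf 1+O(\delta\|G-G_*\|+\delta^2).$$
We absorb the terms $\delta\|G-G_*\|$ into the quadratic growth of Lemma 6, and obtain
$$\mathcal L(V)\ge\ell_*+c\big(\|G-G_*\|^2+\mathbf 1^\top(G+H)\mathbf 1\big)+\frac{\lambda\delta}{2r}\operatorname{tr}(V^\circ AV^{\circ\top})+R(V)-C\delta^2.\tag{7}$$

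*Step 4: the span.* Compare (7) with (6) for an exact frame of a low-pass space. Divide by $\delta$, and use $R=O(\gamma)$ and Fatou's lemma. We find that $\sum_k\|\nabla u_k\|^2$ is at most $K/M$ times the sum of the $M$ smallest eigenvalues of $-\Delta$.

The operator $\frac MK\sum_ku_k\otimes u_k$ is the projection onto $E=\operatorname{span}U$. By the equality case of Ky Fan's principle, $E$ is a low-pass space.

*Step 5: the orientation.* Every simplex frame of $E$ has the form $OU$, with $O$ an orthogonal $K\times K$ matrix fixing $\mathbf 1$. Compare (7) with (6) for $V'=OV^\circ$. The traces agree exactly and $\delta^2=o(\gamma)$, so $R(V)\le R(OV^\circ)+o(\gamma)$. Since $O$ preserves $\sum_ku_k^2$, Lemma 9 gives $\beta\Phi(U)\ge\beta\Phi(OU)$. ∎

### B.4 Proofs of Theorem 2 and Proposition 3

*Proof of Theorem 2.* It suffices to prove the bounds for the limit $U$. Constants in this proof depend only on $d$.

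Elements of $E$ have frequencies $|a|\le CK^{1/d}$. For a unit vector $u\in E$, Cauchy–Schwarz on the coefficients of $u$ and of $u^2$ gives
$$\int u^4\le\|u\|_\infty^2\le CK,\qquad\|u\|_\infty^4\le CK\int u^4 .\tag{8}$$

Suppose $\beta>0$. Take any $j\ge2$ neurons, with mean $\bar u$. Their differences span a space $E'$ of dimension $j-1$, orthogonal to $\bar u$ and to all other neurons. Applying an orthogonal map of $E'$ yields another simplex frame.

We choose this map greedily. By Gram–Schmidt, the new vertices for $i<j$ have the form
$$u_i'=\bar u+(\text{a fixed combination of }f_1,\dots,f_{i-1})+\Big(\frac KM\cdot\frac{j-i}{j-i+1}\Big)^{1/2}f_i ,$$
where $f_1,\dots,f_{j-1}$ is any orthonormal basis of $E'$. At step $i$, the vector $f_i$ is chosen from a space of dimension $j-i$. The diagonal of the reproducing kernel of that space has integral $j-i$. So the space contains a unit vector with $|f_i(x)|^2\ge j-i$ at some point $x$.

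Choosing the sign of $f_i$, we obtain $\|u_i'\|_\infty^2\ge(j-i)/2$. By (8), $\sum_i\int u_i'^4\ge cj^3/K$. By maximality of $\Phi$, the original $j$ neurons satisfy the same bound.

Apply this to the $j$ neurons of smallest IPR to get $\int u_j^4\ge cj^2/K$. For $j=1$ this follows from $\int u^4\ge1$. The upper bound is in (8).

Finally, $\|u_j\|_\infty^2\ge cj^2/K$ by (8). By Bernstein's inequality, $|u_j|\ge\frac12\|u_j\|_\infty$ on a cube of volume $c/K$. This gives the spatial concentration.

Suppose $\beta<0$. Then $\Phi(U)$ is at most its mean over uniformly random orthogonal maps of $E$. Let $q(x)\le CK$ be the diagonal of the reproducing kernel of $E$. That mean equals $\frac{3K}{M(M+2)}\int q^2\le CK$. ∎

*Proof of Proposition 3.* For $K=1$ we have $J(G)=G/2$, and Lemma 8 and (4) hold by the same proof in one variable. By (2), $G$ tends to the positive minimizer of $\ell$, and $H\to0$. Comparison with a constant filter gives $\delta\langle v,Av\rangle\le o(\delta)\|v\|_*^2$. So $\langle v,Av\rangle\to0$, and the limit profile is constant.

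For part 2, let $P_a$ project onto the real Fourier modes $\pm a$. Every map $\sum_a\pm P_a$ preserves both Gaussian classes, and hence the set of minimizers. Apply it with independent random signs, obtaining $w'$ from $w$. Khintchine's inequality gives
$$\mathbb E\,w'(i)^4\le3\Big(\sum_a(P_aw)(i)^2\Big)^2\le12\|w\|_2^4/N^2 .$$
Sum over $i$ and average over the nonzero neurons. ∎

### B.5 The most localized simplex frames

From now on we are in case (a) or (b). Let $\mathcal O=\{\pm\mathsf D(\cdot-x):x\in\mathbb T^d\}$.

**Lemma 10.** *There are real numbers $\mu_a$ such that*
$$\operatorname{def}(u)=\sum_{a\in F}\mu_a|\hat u(a)|^2-\int u^4$$
*is nonnegative on the unit sphere of $E$ and vanishes exactly on $\mathcal O$. Near $\mathcal O$ it is at least $c\operatorname{dist}(u,\mathcal O)^2$.*

*Proof.* We first treat coefficients $\hat u(a)=c_a=c_{-a}\ge0$. Let $c^*$ be the constant unit vector.

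*Case (a).* Write $F=\{-n,\dots,n\}$ and $\nu=1-\langle c,c^*\rangle^2$. For $0\le s\le M$, with sums over $-n\le a\le n-s$, define
$$\rho_s=\sum c_ac_{a+s},\qquad P_s=\sum c_a^2,\qquad Q_s=\tfrac12\sum(c_a-c_{a+s})^2,\qquad t_s=1-s/M .$$
Evenness of $c$ gives $\rho_s=P_s-Q_s$ and $P_s+P_{M-s}=1$. Since $0\le\rho_s\le P_s$,
$$\rho_s^2\le P_s\rho_s=(2t_sP_s-t_s^2)+(P_s-t_s)^2-P_sQ_s .$$

We bound the last two terms. For $0<s<M$, the number $2|P_s-t_s|$ is the absolute difference between the masses that $c^2$ and $c^{*2}$ give to the $2\min(s,M-s)$ outermost indices. The nonzero eigenvalues of $cc^\top-c^*c^{*\top}$ are $\pm\sqrt\nu$. Hence $(P_s-t_s)^2\le\nu/4$.

Next, $|a-b|+|a+b|<M$ for $a,b\in F$, so $P_{|a-b|}+P_{|a+b|}\ge1$. Using evenness again,
$$\sum_{s\ge1}P_sQ_s=\frac18\sum_{a,b}\big(P_{|a-b|}+P_{|a+b|}\big)(c_a-c_b)^2\ge\frac{M\nu}4 .$$
Combining these bounds,
$$\int u^4=1+2\sum_{s=1}^{M-1}\rho_s^2\le\Big[1+2\sum_{s=1}^{M-1}(2t_sP_s-t_s^2)\Big]-\frac\nu2 .$$
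On the unit sphere the bracket is linear in the $c_a^2$, and this defines $\mu_a$. Equality holds at $c^*$, and $\nu\ge\frac12\|c-c^*\|^2$.

*Case (b).* Let $z,x_1,x_2,y_1,y_2$ be the coefficients at $(0,0),(1,0),(0,1),(1,1),(1,-1)$. Define $s,t\ge0$ by $2s^2=x_1^2+x_2^2$ and $2t^2=y_1^2+y_2^2$, so that $z^2+4s^2+4t^2=1$. Summing the squared coefficients of $u^2$ gives
$$\begin{aligned}\int u^4={}&1+16z^2(s^2+t^2)+64s^2t^2+8(s^4+t^4)+12(x_1^2x_2^2+y_1^2y_2^2)\\&+48s^2y_1y_2+48zx_1x_2(y_1+y_2)\\ \le{}&\Xi-3(x_1^2-x_2^2)^2-3(y_1^2-y_2^2)^2,\end{aligned}$$
where $\Xi=1+16z^2(s^2+t^2)+112s^2t^2+20(s^4+t^4)+96zs^2t$.

Take $81\mu_a=521,\ 395,\ 287$ for $|a|^2=0,\ 1,\ 2$. Homogenizing with $z^2+4s^2+4t^2=1$ gives
$$\begin{aligned}\frac{81}4\Big(\sum_a\mu_ac_a^2-\Xi\Big)={}&\big[110z^4+757s^4+325t^4+430z^2s^2+322z^2t^2\big]\\&-1944\,zs^2t+94(s^2-t^2)^2 .\end{aligned}$$
The weights in the bracket sum to $1944$, and the weighted geometric mean of its monomials is $zs^2t$. By the AM–GM inequality, the expression is nonnegative. It vanishes only at $z=s=t$, and grows quadratically away from that point on the sphere.

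*Phases.* In general, write $\hat u(a)=c_ae^{i\theta_a}$ with $\theta_{-a}=-\theta_a$. After changing the sign of $u$ if necessary, $\theta_0=0$. The phases increase $\operatorname{def}$ by
$$\sum_{a_1+\dots+a_4=0}c_{a_1}\cdots c_{a_4}\big(1-\cos(\theta_{a_1}+\dots+\theta_{a_4})\big).\tag{9}$$
The terms with $a_4=0$ control $\theta_a+\theta_b-\theta_{a+b}$ whenever $a,b,a+b\in F$. These quantities all vanish modulo $2\pi$ exactly when $\theta$ is linear modulo $2\pi$, which corresponds to a translation. Near $\mathcal O$, (9) is at least a constant times the squared distance from $\theta$ to the linear phases. ∎

**Lemma 11.** *Up to relabeling, the simplex frames of $E$ that maximize $\Phi$ are exactly the frames $u_k=(-1)^k\mathsf D(\cdot-x_0-kp)$. At each of them, the kernel of the Hessian of $\Phi$ on the manifold of simplex frames consists of the common translations $(t\cdot\nabla u_k)_k$, $t\in\mathbb R^d$.*

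*Proof.* Every simplex frame satisfies
$$\sum_ku_k=0,\qquad\sum_k\hat u_k(a)\overline{\hat u_k(b)}=\frac KM\,\mathbb 1_{a=b}\quad(a,b\in F).\tag{10}$$
Hence $\Phi(U)=\frac KM\sum_a\mu_a-\sum_k\operatorname{def}(u_k)$.

The map $a\mapsto Ka\cdot p$ is a bijection from $F$ onto the residues modulo $K$ other than $K/2$. Thus $\sum_{a\in F}e(ja\cdot p)=-(-1)^j$ for $j\not\equiv0$, so the stated tuples are simplex frames. By Lemma 10 they are maximizers, and every maximizer has the form $u_k=\epsilon_k\mathsf D(\cdot-x_k)$ with $\epsilon_k=\pm1$. The $x_k$ are distinct because $|\langle u_k,u_l\rangle|<1$.

*Positions in case (a).* By (10), the power sums of the numbers $e(x_k)$ vanish in degrees $1,\dots,K-2$. By Newton's identities, so do their elementary symmetric functions. The function of degree $K-1$ also vanishes, because for unimodular numbers it has the same modulus as that of degree $1$. So the $e(x_k)$ are the $K$-th roots of a single number. Since $\mathsf D(1/K)>0$, neighbors must have opposite signs.

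*Positions in case (b).* Equip $\mathbb C^{10}$ with the averaged inner product. By (10), the nine vectors $(e(a\cdot x_k))_k$, $a\in F$, and the vector $\epsilon$ form an orthonormal basis. Multiplication by $\epsilon$ is unitary and exchanges $\mathbf 1$ with $\epsilon$. Therefore the matrix $[m(b-a)]_{b,a\in F\setminus0}$ is unitary, where
$$m(a)=\frac1{10}\sum_k\epsilon_ke(a\cdot x_k).$$
Note that $m=0$ on $F$.

Add the squared norms of rows $(1,1)$ and $(1,-1)$, and subtract those of rows $(1,0)$ and $(0,1)$. This gives
$$|m(2,0)|^2+|m(0,2)|^2+|m(2,2)|^2+|m(2,-2)|^2=0 .$$
Orthogonality of rows $(1,1)$ and $(1,-1)$ then reads $m(2,1)\overline{m(2,-1)}=0$. Up to reflection, $m(2,-1)=0$. The norms of rows $(1,0)$ and $(1,-1)$ now give $|m(2,1)|=|m(1,-2)|=1$.

So $\epsilon_ke((2,1)\cdot x_k)$ and $\epsilon_ke((1,-2)\cdot x_k)$ are constant in $k$. After a translation, both equal $1$. These equations have exactly ten solutions $(x,\epsilon)$, namely $(j(1,3)/10,\,(-1)^j)$.

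*The kernel.* By the quadratic growth in Lemma 10, a kernel vector has the form $(t_k\cdot\nabla u_k)_k$. It preserves inner products to first order, so
$$(t_{k+j}-t_k)\cdot\nabla\mathsf D(jp)=0\qquad\text{for all }j,k .$$
In case (a), $\sqrt M\,\mathsf D'(1/K)=-K\pi\cot(\pi/K)\ne0$, so all $t_k$ agree.

In case (b), both $1$ and $3$ generate $\mathbb Z_{10}$. Hence $t_k\cdot\nabla\mathsf D(p)$ and $t_k\cdot\nabla\mathsf D(3p)$ do not depend on $k$. The first gradient is nonzero. The second is its rotation by a right angle, because the same is true of $p$ and $3p$ on the torus. Again all $t_k$ agree. ∎

### B.6 Proof of Theorem 4

Part 1 follows from Theorem 1 and Lemma 11. If $\beta<0$, the limit frame minimizes $\Phi$. The maximizers form a set of dimension $d$ in a manifold of dimension $M(M-1)/2>d$, so $\Phi$ is not constant. This proves the last assertion.

For part 2, let $V\to\sigma U$ be steady states satisfying (A2), with $U$ as in Lemma 11. Define
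$$(\mathcal TV)_{k+1}(i)=-v_k(i-Lp).$$
The map $\mathcal T$ is orthogonal and preserves $\mathcal L$, so $\mathcal TV$ is another such sequence with the same limit. We must show that $\mathcal TV=V$ eventually.

*Step 1: coordinates.* Identify $E$ with its samples on the grid, and let $V_*$ be the exact frame corresponding to $U$. Set
$$V(z)=\big((I+S)V_*+\mathbf 1m^\top\big)e^\Omega e^B,\qquad z=(S,m,B,\Omega).$$
Here $S$ is symmetric with $S\mathbf 1=0$, and $m\in\mathbb R^N$. The operator $\Omega$ is skew on $E$ and zero on $E^\perp$. The operator $B$ is skew, and maps $E$ into $E^\perp$ and $E^\perp$ into $E$. Put $\|B\|_*=\|V_*B\|_*$.

In the norm $\|S\|+\|m\|_*+\|B\|_*+\|\Omega\|$, the map $z\mapsto V(z)$ has uniformly bounded derivatives near $0$, and its differential at $0$ has a uniformly bounded inverse. It is therefore a chart on a $\|\cdot\|_*$-ball of fixed radius about $V_*$. In this chart, $V^\circ=V_*e^\Omega e^B$, and $G$ depends only on $(S,m)$.

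We rescale each coordinate according to its stiffness:
$$|z|_\sharp^2=\frac{\|S\|^2+\|m\|_2^2}\gamma+\frac\delta\gamma\big(\|m\|_*^2+\|B\|_*^2\big)+\|\Omega\|^2 .$$

*Step 2: both sequences have $|z|_\sharp\to0$.* Let $\vartheta$ be the largest eigenvalue of $A$ on $E$. By A.1, $A-\vartheta\ge c(I+A)$ on $E^\perp$. For any orthogonal projection $P$ of rank $M$,
$$\operatorname{tr}A(P-P_E)=\operatorname{tr}(A-\vartheta)(P-P_E)\ge\operatorname{tr}(A-\vartheta)P_{E^\perp}P .$$
Consequently,
$$\operatorname{tr}(V^\circ AV^{\circ\top})-\operatorname{tr}(V_*AV_*^\top)\ge c\|V^\circ P_{E^\perp}\|_*^2 .\tag{11}$$

Compare (7) with (6) for $V'=V_*$. By Lemma 9, $R(V)-R(V_*)=o(\gamma)$. Hence
$$\|G-G_*\|^2+\mathbf 1^\top(G+H)\mathbf 1+\delta\|V^\circ P_{E^\perp}\|_*^2=o(\gamma).$$
Together with $V\to\sigma U$, this first shows $\|V-V_*\|_*\to0$, so $V$ lies in the chart. There, $\mathbf 1^\top V=Km^\top e^\Omega e^B$ and $\|V^\circ P_{E^\perp}\|_*\asymp\|B\|_*$. The same bound therefore gives $|z|_\sharp\to0$. The argument applies equally to $\mathcal TV$.

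*Step 3: the rescaled loss.* We claim that, in $C^2$ on a fixed small $|\cdot|_\sharp$-ball,
$$\gamma^{-1}\mathcal L(V(z))=\text{const}+Q(S,m,B)-\frac{s_1\sigma^2\beta}{12\pi}\Phi(Ue^\Omega)+o(1),\tag{12}$$
where $Q$ is a quadratic form uniformly comparable to $|(S,m,B,0)|_\sharp^2$. We treat the terms of (2) in turn. All errors below are in this $C^2$ norm.

- The term $\gamma^{-1}(\ell(G)-\ell_*)$ equals its quadratic Taylor polynomial in $(S,m)$ up to $O(\sqrt\gamma)$. By Lemma 6, that polynomial is comparable to $(\|S\|^2+\|m\|_2^2)/\gamma$.

- We have $G-G_*=O(\sqrt\gamma)$, $S=O(\sqrt\gamma)$ and $H=O(\delta)$. Put $m_1=\sqrt{\delta/\gamma}\,e^{-B}e^{-\Omega}m$. Up to an error $O(\delta/\sqrt\gamma)=o(1)$,
$$\frac{J(G+H)-J(G)}\gamma=\frac{\lambda\delta}\gamma\operatorname{tr}(V^\circ AV^{\circ\top})+(\lambda K+\phi_1K^2)\langle m_1,Am_1\rangle .$$

- The trace in this formula does not depend on $\Omega$, because $V_*^\top V_*$ is a multiple of $P_E$. By (11), the trace term is a constant, plus a quadratic form comparable to $\delta\|B\|_*^2/\gamma$, plus $O(\sqrt{\gamma/\delta})$.

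- We have $m_1=\sqrt{\delta/\gamma}\,m+o(1)$ in $\|\cdot\|_*$. Indeed, $B=o(1)$, and $\sqrt{\delta/\gamma}\,(e^{-\Omega}-I)m$ lies in $E$ and is $O(\sqrt\delta)$. So the last term supplies a positive multiple of $\frac\delta\gamma\langle m,Am\rangle$ to $Q$.

- By (5), setting $S,m,B$ to zero changes $R/\gamma$ by $o(1)$. What remains depends on the finite-dimensional variable $\Omega$. It converges pointwise by Lemma 9, and hence in $C^2$ by (5). The term $\int(\sum_ku_k^2)^2$ is constant in $\Omega$.

This proves (12).

*Step 4: rigidity.* Let $z,z'$ be the coordinates of $V$ and $\mathcal TV$. Suppose $z\ne z'$ along a subsequence, and put $\zeta=(z'-z)/|z'-z|_\sharp$. Both points are critical, so the mean Hessian on the segment between them annihilates $\zeta$.

By (12) and Step 2, the $(S,m,B)$ part of $\zeta$ tends to zero. Along a further subsequence, its $\Omega$ part tends to a unit vector in the kernel of the Hessian of $\Phi$. By Lemma 11, there is $t\ne0$ such that
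$$\frac{\mathcal TV-V}{|z'-z|_\sharp}=t\cdot\nabla V_*+o(1)\qquad\text{in }\|\cdot\|_2 .$$
However, $\mathcal T$ is orthogonal and fixes $t\cdot\nabla V_*$. So $\mathcal TV-V$ is orthogonal to $t\cdot\nabla V_*$, whose norm is bounded below. This is a contradiction, and hence $\mathcal TV=V$. Whitening commutes with shifts, so the same identity holds for $W$. ∎

### B.7 Proof of Corollary 5

The drift is locally bounded. By homogeneity of the ReLU,
$$\langle\nabla\mathcal L,W\rangle=2\,\mathbb E\hat y^2-\mathbb E[\hat y\mid Y=1]\ge c\|W\|_2^2-C .$$
A diffusion with such a drift and constant nondegenerate noise converges in total variation, from every starting point, to its unique invariant law [Ver97]. Here that law is proportional to $e^{-\mathcal L/T}$. As $T\to0$, the mass it gives to the set (A2) tends to one.

That set is compact and forward invariant under gradient flow, and $\mathcal L$ is $C^2$ near it by Lemma 8. Every accumulation point of a trajectory started there is thus a steady state satisfying (A2), and Theorem 4 applies. ∎
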